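# Regularized Policy Optimization Performs Alpha-Beta Search in Two-Player Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Ota et al. (2026) found that KLENT, a self-play method without look-ahead search, learns board games with fewer simulator evaluations than search-based methods. Their convergence result gives no bound on this cost. We show that tabular KLENT can match alpha-beta search on every deterministic win-or-lose game. For each return parameter $\lambda<1$, we give explicit regularization coefficients and initial values under which KLENT, with high probability, tries exactly the moves that randomized alpha-beta examines, in the same order. It obtains a winning strategy with an overhead polynomial in the game length and branching factor, using no exploration bonus, reset, or coverage assumption. On complete binary trees with $L$ leaves it needs $O(L^{0.754})$ simulator evaluations, and no search algorithm improves on its cost by more than a factor of $O(\log^2 L)$. We also prove that this result fails if any of the three components of KLENT is removed.

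## 1. Introduction

Strong agents for board games are usually trained with look-ahead search (Silver et al., 2018; Danihelka et al., 2022). Ota et al. (2026) removed the search. Their algorithm KLENT plays complete games from the initial position and combines reverse Kullback-Leibler (KL) regularization, entropy regularization, and $\lambda$-returns. It was more efficient than AlphaZero-style baselines in their experiments, and each of the three components mattered. Liu and Wang (2026) and Boige et al. (2026) report other successes without search.

Theory has not accounted for this efficiency. The backward-induction argument of Ota et al. gives no rate, and Boltzmann exploration can take exponentially many episodes even with one player (Osband et al., 2019). Moreover, a bound polynomial in the number of states would not make self-play competitive with search, because alpha-beta can solve a game after seeing a vanishing fraction of it. We therefore ask: *can on-policy regularized self-play solve a game with as few simulator evaluations as search?*

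For tabular agents in deterministic games, it can, up to a factor polynomial in the game length and branching factor. Our contributions are the following.

1. For every $\lambda<1$, suitably initialized KLENT simulates randomized alpha-beta with a transposition table (Theorem 5.1). On complete trees it therefore attains the best exponent possible for any algorithm (Corollary 5.2).
2. For small $\lambda$, KLENT solves every game from arbitrary small initial values, with any batch size, in a number of iterations linear in the size of the game (Theorem 5.3).
3. Without KL regularization, the simulation requires an exponentially small temperature. Without entropy regularization or without bootstrapping, the cost becomes exponential (Section 6).

The update rules are those of Ota et al. We choose only the hyperparameters and initial values, and the choice depends on the game only through bounds on its length and branching factor.

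## 2. Problem Setting

A *game* has finitely many states, all reachable from a nonterminal initial state $s_0$. Each state has a move number $t(s)\in\{0,\dots,H\}$, with $t(s_0)=0$, and the two players alternate. A nonterminal state has between $1$ and $b$ legal actions, where $b\ge2$. A *move* $e=(s,a)$ leads deterministically to a successor with move number $t(s)+1$. Different moves may share a successor. We write $E$ for the number of moves, so $E\le 2b^H$.

Every terminal state is a win for one of the players. Let $Q^*(e)\in\{-1,1\}$ be the result of $e$ for its player under optimal play. A policy *solves* the game if the player who has a winning strategy beats every opponent by always choosing a most probable action, however ties are broken. No search is used at test time.

A game with draws is handled by two runs, in which draws count as wins for the first and the second player, respectively. If the disfavored player wins in some run, we obtain a winning strategy. Otherwise we obtain a drawing strategy for each player.

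Our benchmark is *randomized alpha-beta* with a transposition table. Called at a terminal or stored state, it returns the result. At any other state, it goes through the moves in a uniformly random order and *examines* each by a recursive call at its successor. It stops at the first winning move, or when no move remains, and stores the result. Let $C\le E$ be the number of moves examined in the call at $s_0$. The name of this algorithm is unrelated to the coefficients $\alpha,\beta$ below.

## 3. Related Work

### 3.1 Guarantees for Policy Optimization

Vieillard et al. (2020) showed that KL regularization averages successive value estimates, a fact on which our proof relies. Kozuno et al. (2022) proved near-minimax sample complexity for KL and entropy regularization in MDPs, given samples from every state-action pair. Sokota et al. (2023) studied the same combination in zero-sum games.

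Finite-time guarantees for policy optimization in Markov games typically use updates at all states (Cen et al., 2023), a distribution mismatch coefficient (Daskalakis et al., 2020), or a reachability assumption (Zhang, 2026). Optimistic algorithms avoid these conditions through bonuses (Bai and Jin, 2020). The resulting total costs are at least linear in the number of states, so they do not capture pruning. Koenig and Simmons (1993) showed that suitable initial values make one-step Q-learning polynomial in deterministic single-agent problems. Theorem 5.3 is in that spirit.

### 3.2 Search in Two-Player Games

Knuth and Moore (1975) analyzed alpha-beta. Saks and Wigderson (1986) proved that its randomized version is optimal on complete trees, and Santha (1995) extended the lower bound to algorithms that may err.

The closest work is that of Huang (2015), who implemented alpha-beta by rollouts from the root. His algorithms store upper and lower bounds at each node and restrict the rollouts accordingly. MCTS-Solver (Winands et al., 2008) and Descent with completion (Cohen-Solal, 2021) likewise store flags for solved states. We borrow the notion of a solved state for the analysis only. KLENT stores no bounds or flags, and its multi-step targets can be close to a loss on a winning move. Our result is that its regularizers produce pruning despite this.

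## 4. Tabular KLENT

The agent keeps a policy table $\pi$, initially uniform, and an action-value table $Q$, initially $Q_0$. Values are taken from the viewpoint of the player to move. Each iteration plays $B$ episodes from $s_0$ with the policy

$$
\pi'(a|s)\propto\exp\left(\frac{Q(s,a)+\beta\log\pi(a|s)}{\alpha+\beta}\right). \tag{1}
$$

Here $\alpha$ and $\beta$ are the entropy and KL coefficients. Consider an episode with moves $(S_0,A_0),\dots,(S_T,A_T)$ and result $R_T\in\{-1,1\}$ for the last mover. With $\hat v_t=\sum_a\pi'(a|S_t)Q(S_t,a)$, its $\lambda$-returns are

$$
G_T=R_T,\qquad G_t=-(1-\lambda)\hat v_{t+1}-\lambda G_{t+1}. \tag{2}
$$

The iteration then sets $\pi(\cdot|s)$ to $\pi'(\cdot|s)$ at every visited state, and sets $Q(e)$ to the mean return of $e$ for every played move. Other entries are unchanged. This exactly minimizes the fitting loss of Ota et al. over tables. An episode costs at most $H$ simulator evaluations.

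## 5. Theoretical Analysis

### 5.1 Simulation of Alpha-Beta

Fix $\lambda\in[0,1)$, a training length $N$, and a failure probability $\delta\in(0,1)$. Define

$$
\varepsilon=\frac{1-\lambda}{8b},\qquad M=6bH,\qquad \tau=\frac{\varepsilon}{2\log\frac{4NbH}{\varepsilon\delta}},\qquad K=M\log\frac8\varepsilon+3,
$$

and choose

$$
B=1,\qquad \alpha=\frac\tau M,\qquad \beta=\tau-\alpha,\qquad Q_0(s,a)=-1+2\varepsilon\Big(1+\frac{t(s)}H\Big). \tag{3}
$$

An untried move is thus rated slightly better than a loss, and a little more so late in the game.

**Theorem 5.1.** *On every game, KLENT with the parameters (3) can be coupled with randomized alpha-beta so that the following hold with probability at least $1-\delta$.*

1. *The moves played in the first $N$ episodes, listed in order of first play, form an initial segment of the list of moves that alpha-beta examines.*
2. *For every $n$ with $KC\le n\le N$, after $n$ episodes the two lists are equal and $\pi$ solves the game.*

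Taking $N=\lceil 2Kb^H\rceil$ ensures $KC\le N$ for every game. With this choice, $1/\alpha$ and $1/\beta$ are polynomial in $b$, $H$, $1/(1-\lambda)$, and $\log(1/\delta)$. In particular, $KE$ episodes suffice, however unlikely the relevant states are under random play.

The proof is in Appendix A. Its main difficulty is that a winning move can receive long runs of bad returns while later moves are being refuted. We show that the move is nevertheless kept, for three reasons.

- Bootstrapping turns the opponent's pessimistic initial value into a credit of order $1-\lambda$ whenever the opponent tries a new reply.
- KL regularization stores this credit. In a discounted sum of $\lambda$-returns, the shortfall caused by later mistakes is only $O(b\varepsilon)$, regardless of the size of the subgame.
- Entropy regularization makes the credit decay, so a refuted move is dropped within $K$ episodes. The slope of $Q_0$ offsets this decay for as long as the move is undecided.

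**Corollary 5.2.** *Fix $b$ and $\lambda<1$, and let $\rho_b=\big(b-1+\sqrt{b^2+14b+1}\big)/4$. KLENT solves every game on the complete $b$-ary tree of depth $H$, with probability at least $3/4$, using $O(H^2\rho_b^H)$ simulator evaluations. Every algorithm with this guarantee needs $\Omega(\rho_b^H)$ evaluations, even if it may query arbitrary states.*

*Proof.* We use two published results on these trees. Randomized alpha-beta reads $O(\rho_b^H)$ leaves in expectation on every input (Saks and Wigderson, 1986). Every randomized algorithm that determines the winner with error at most $1/4$ reads $\Omega(\rho_b^H)$ leaves in expectation on some input (Santha, 1995).

Apply the first result to the tree truncated at each depth and labeled with minimax results. Summing over depths gives $\mathbb E[C]=O(\rho_b^H)$. Since $K=O(H)$, Markov's inequality and Theorem 5.1 with $\delta=1/8$ give the upper bound. For the lower bound, one greedy self-play episode of a solving policy reveals the winner. ∎

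For binary trees with $L=2^H$ leaves, $\rho_2^H=L^{0.7537\ldots}$.

### 5.2 Initial Values Near Zero

For small $\lambda$, a bound linear in $E$ holds without a special initialization or batch size.

**Theorem 5.3.** *Let $|Q_0|\le q$, $\alpha>0$, $\beta\ge0$, $B\ge1$, and $\xi\in(0,1)$. Suppose that*

$$
\frac1{\alpha+\beta}\ \ge\ \frac{2(q+2\lambda H+2\xi)}{\alpha}+\log\frac{bH}{\xi}. \tag{4}
$$

*Then there is a random $n_0$ with $\mathbb E[n_0]\le E/(1-\xi)+1$ such that $\pi$ solves the game after every iteration $n\ge n_0$.*

The proof is in Appendix B. Here the temperature only needs to be of order $1/\log(bH)$. For example, take 19x19 Go with half-integer komi and a limit of 722 moves, so $b=362$ and $H=722$. With $q=\lambda=0$ and $\xi=0.01$, condition (4) holds for $(\alpha,\beta)=(0.03,0.02)$. Ota et al. used $(0.03,0.1)$ with $\lambda=e^{-1/8}$.

## 6. Theoretical Ablation Study

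We now remove each component in turn. The proofs are in Appendix C.

**KL regularization.** Without it, no initialization that depends only on the move number yields the simulation at an inverse-polynomial temperature, for fixed $\lambda>0$.

**Theorem 6.1.** *Let $\beta=0$, $B=1$, $\lambda\in(0,1)$, and $b,H\ge3$. Let $Q_0(s,a)\in[-1,1]$ depend only on $t(s)$. If $\alpha>(1-\lambda)^{\lfloor (H-1)/2\rfloor}$, then on some game, with probability at least $1/10$, the first three episodes try moves in an order that no run of alpha-beta produces.*

**Entropy regularization.** Without it, the time needed to drop a refuted move multiplies from one level to the next.

**Theorem 6.2.** *Let $b\ge H\ge3$, and use (3) with $(\alpha,\beta)$ replaced by $(0,\tau)$. There is a game with $E\le bH$ on which, with probability at least $1/e-\delta$, none of the first $\min\{N,(3b)^{H-2}\}$ iterations produces a solving policy.*

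**Bootstrapping.** The lower bound for $\lambda=1$ also covers search-based methods. Call a learner *outcome-trained with look-ahead $d$* if it has the following form.

- It keeps one record per state, initialized from the move number, the number of actions, and independent randomness.
- At a state $s$, it computes an action and a policy target, which is a distribution over the legal actions. It may use fresh randomness, and the rules and records within $d$ moves after $s$.
- After each batch of fixed size, it updates the record of $s$. It may use that record, the iteration number, and, for each episode through $s$, the action and policy target at $s$ and the final result.

KLENT with $\lambda=1$ has this form with $d=0$. So do tabular AlphaZero and Gumbel AlphaZero, for general $d$, when they use outcome value targets and a fresh tree of at most $d$ simulations per move.

**Theorem 6.3.** *Let $\ell\ge d+2$ be even. For every such learner and all $k,n\ge1$, there is a game with $b=2$, $H=k\ell$, and $E=2H$ that is a win for the first player, but in which the first player wins any of the first $n$ episodes with probability at most $n2^{-k}$.*

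For fixed $d$, these learners need $2^{\Omega(H)}$ episodes to see a single win. For fixed $\lambda<1$, Theorem 5.1 solves the same games in $O(H^2)$ episodes.

## 7. Conclusions

Tabular self-play with KL regularization, entropy regularization, and $\lambda$-returns can carry out alpha-beta search. On complete trees, giving up look-ahead therefore costs nothing in the exponent of the number of simulator evaluations.

Our results concern tables and deterministic games, and they do not explain generalization by neural networks. Theorem 5.1 covers the $\lambda$ used by Ota et al., but it needs a lower temperature, a pessimistic initialization, and single-episode batches. Theorem 6.2 is specific to that initialization. Theorem 6.1 rules out the simulation but is not a lower bound on sample complexity. We also show no worst-case advantage of $\lambda>0$ over $\lambda=0$.

# Appendix

## A. Proof of Theorem 5.1

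### A.1 Scores and Settled Moves

Put

$$
\mu=1-\lambda=8b\varepsilon,\qquad \theta=\beta/\tau,\qquad c_t=\varepsilon(1+t/H),\qquad \zeta=b\exp(-\varepsilon/(2\tau)).
$$

Then $\varepsilon\le1/16$, $\varepsilon\le c_t\le2\varepsilon$, and $NH\zeta=\varepsilon\delta/4$.

Rescale the values as $u=(1+Q)/2\in[0,1]$ and $u^*=(1+Q^*)/2$, and let $\hat u(s)=\sum_a\pi'(a|s)u(s,a)$. Initially $u(s,a)=c_{t(s)}$. By (2), the last move of an episode receives its exact value, and each earlier move $e_t=(S_t,A_t)$ receives

$$
u^{\rm new}(e_t)=1-\mu\,\hat u(S_{t+1})-\lambda\,u^{\rm new}(e_{t+1}). \tag{5}
$$

**Definition A.1 (Scores).** Every move has initial score $Z=0$. After each episode that visits $s$, all moves at $s$ are updated by

$$
Z(s,a)\leftarrow\theta Z(s,a)+u^{\rm new}(s,a)-c_{t(s)}. \tag{6}
$$

A move is *admissible* if its score is within $\varepsilon/4$ of the largest score at its state.

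Induction on (1) gives $\pi'(a|s)\propto\exp(2Z(s,a)/\tau)$. The inadmissible moves at a state therefore have total probability at most $\zeta$. Let $\mathcal G$ be the event that the first $N$ episodes use only admissible moves. Then $\Pr(\mathcal G)\ge1-NH\zeta\ge1-\delta$.

**Definition A.2 (Settled states and moves).** Terminal states are *settled*. A move becomes settled at the end of an episode that plays it, provided its successor was settled at the start of that episode. A settled move is *proved* if $Q^*=1$ and *refuted* otherwise. A nonterminal state is settled if it has a proved move or all its moves are settled.

A move that has been played but is not settled is *open*. The *latest* move at a state is the tried move whose first play is most recent.

An untried move always has score $0$, and a settled move always has a settled successor.

### A.2 The Invariant

**Lemma A.3.** *Let $1-1/M\le\theta\le1$. On $\mathcal G$, the following hold initially and after each of the first $N$ episodes.*

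*(a) A settled move at move number $t$ satisfies $|u-u^*|\le(H-1-t)\zeta$.*

*(b) The open moves form a path $P$ from $s_0$, possibly of length zero. Every visited unsettled state lies on $P$.*

*(c) At each state, all tried moves other than the latest are refuted and have score at most $-\varepsilon/2$.*

*(d) Every open or proved move has score at least $4\varepsilon$.*

*Proof.* The claims hold initially. Assume that they hold at the start of the current episode and at all earlier times. At each of these times, (c) and (d) have two consequences.

- **(F1)** An open or proved move is the only admissible move at its state, and it has probability at least $1-\zeta$.
- **(F2)** An unsettled state has an untried or open move, so its largest score is nonnegative. An admissible move there has score at least $-\varepsilon/4$, and so is either the latest move or untried.

By (F2), the visits to a state while it is unsettled split into at most $b$ consecutive *blocks*. Each block repeats one move and begins with the first play of that move.

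**Step 1: Course of the episode.** At a settled nonterminal state, either the episode plays the proved move by (F1), or all moves are refuted. In both cases it plays an optimal settled move and reaches a settled state.

If $s_0$ is unsettled, (F1) makes the episode follow $P$ to its endpoint $s$. By (F2), there are three cases.

- *Return.* The state $s$ is settled. The last move of $P$ becomes settled.
- *Idle.* The state $s$ is unsettled and its latest move, which is refuted, is replayed. No move changes status.
- *Descent.* The state $s$ is unsettled and an untried move is played. By (b), every state of larger move number is unvisited or settled. The episode therefore plays untried moves until it reaches a settled state. The last of these moves becomes settled and the others become open.

Each case preserves (b). Also, a move is played for the first time only at a state whose tried moves are all refuted.

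**Step 2: Settled moves.** We prove (a) backward along the episode. Suppose that $S_{t+1}$ was settled at its start. If $S_{t+1}$ is terminal, the new value of $e_t$ is exact.

Otherwise $e_{t+1}$ is settled and optimal, so its new value is within $(H-2-t)\zeta$ of the rescaled minimax value of $S_{t+1}$. By (a) and (F1), $\hat u(S_{t+1})$ is within $(H-1-t)\zeta$ of the same value. Equation (5) now gives (a) for $e_t$.

In particular, a refuted move has $u\le H\zeta\le\varepsilon/4$. Every visit to its state therefore gives

$$
Z^{\rm new}\le\theta Z-3\varepsilon/4. \tag{7}
$$

When an untried move is played, it is admissible, so all scores at its state are at most $\varepsilon/4$. By (7), the previously tried moves have score at most $-\varepsilon/2$ from then on. This proves (c).

A move that is played and is proved after the episode had a nonnegative score before it. Its new score is at least $1-\varepsilon/4-2\varepsilon\ge4\varepsilon$. It remains to prove (d) for open moves.

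**Step 3: Reduction to one reply.** For a sequence $z$, write $\Sigma_m(z)=\sum_{j=1}^m\theta^{m-j}z_j$. For a concatenation of blocks, this sum is a combination of the sums of the blocks with weights in $[0,1]$, and the last block has weight $1$.

Let $e$ be open after the current episode, with move number $t$ and successor $s'$. By Step 1, $e$ has been played in every episode since its first play. These episodes are exactly the visits to $s'$, and $s'$ was unsettled at the start of each. By (6), the score of $e$ is $\Sigma(x-c_t)$, where $x$ is the sequence of values written to $u(e)$. It suffices to show that every block of visits to $s'$ has sum at least $4\varepsilon$.

Fix a block, and let $f$ be the move played at $s'$ in it. Since $s'$ is unsettled, $f$ is not proved at the start of any of these plays. If $f$ is already refuted at a play, all values at $s'$ are at most $2\varepsilon$ before and after that play. Then (5) gives

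$$
x-c_t\ge1-4\varepsilon\ge4\varepsilon. \tag{8}
$$

It therefore suffices to treat the initial $m\ge1$ plays of the block, at whose start $f$ is untried or open. Index these plays by $j=1,\dots,m$. Let $y_j=1-u^{\rm new}(f)$ at play $j$, and set $y_0=1-2\varepsilon$.

At the first play, all values at $s'$ are at most $2\varepsilon$. At later plays, (F1) applies to $f$. Hence (5) gives

$$
x_j\ge\mu y_{j-1}+\lambda y_j-\zeta\qquad(1\le j\le m). \tag{9}
$$

If $m=1$, then $x_1-c_t\ge7b\varepsilon-\zeta-2\varepsilon\ge4\varepsilon$, as required. Assume from now on that $m\ge2$.

**Step 4: The shortfall below the reply.** Let $s''$ be the successor of $f$, and put $c=c_{t+2}$. The first $m-1$ plays of $f$ are the first $m-1$ visits to $s''$, and $s''$ is unsettled at the start of each. They split into at most $b$ blocks at $s''$.

Consider one such block, with length $l$ and move $g$. Let $w_1,\dots,w_l$ be the values written to $u(g)$, and set $w_0=0$. At the $i$-th play,

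$$
\hat u(s'')\ge w_{i-1}-H\zeta.
$$

This is trivial for $i=1$. For $i\ge2$, it follows from (F1) if $g$ is open and from (a) if $g$ is refuted. By (5), the corresponding term of $y$ is at least $\mu w_{i-1}+\lambda w_i-H\zeta$.

The score of $g$ at the start of its $l$-th play is $\Sigma_{l-1}(w-c)$. By (F2), this is at least $-\varepsilon/4$. Consequently,

$$
\sum_{i=1}^l\theta^{l-i}(w_{i-1}-c)=\Sigma_{l-1}(w-c)-\theta^{l-1}c\ \ge\ -\tfrac94\varepsilon,
$$

$$
\sum_{i=1}^l\theta^{l-i}(w_i-c)=\theta\,\Sigma_{l-1}(w-c)+w_l-c\ \ge\ -\tfrac94\varepsilon.
$$

The error terms total at most $NH\zeta\le\varepsilon/4$. The discounted sum of $y-c$ over this block is thus at least $-3\varepsilon$. Combining the blocks, and then using $y_m\ge0$, we obtain

$$
\Sigma_{m-1}(y-c)\ge-3b\varepsilon,\qquad \Sigma_m(y-c)\ge-3b\varepsilon-2\varepsilon. \tag{10}
$$

**Step 5: The credit exceeds the shortfall.** Summing (9) and applying (10) gives

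$$
\Sigma_m(x-c_t)\ \ge\ \mu\theta^{m-1}(y_0-c)+(c-c_t-\zeta)\sum_{j=0}^{m-1}\theta^j-3b\varepsilon-2\varepsilon.
$$

Our parameters satisfy

$$
\mu(y_0-c)\ge\mu(1-4\varepsilon)\ge6b\varepsilon,\qquad c-c_t-\zeta\ge\frac\varepsilon H=\frac{6b\varepsilon}M\ge6b\varepsilon(1-\theta).
$$

The first two terms therefore total at least $6b\varepsilon(\theta^{m-1}+1-\theta^m)\ge6b\varepsilon$. Hence $\Sigma_m(x-c_t)\ge(3b-2)\varepsilon\ge4\varepsilon$, which proves (d). ∎

### A.3 Completion of the Proof

**Step 1: Coupling.** Draw an independent uniform ordering of the moves at each state, and let alpha-beta use these orderings. To sample from $\pi'$, first choose among the individual tried moves and the event "some untried move". In the latter case, take the first untried move in the ordering. Untried moves have equal scores, and their relative order is uniform given the past. This procedure therefore samples exactly from $\pi'$.

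On $\mathcal G$, the cases in Step 1 of Lemma A.3 follow the run of alpha-beta. Inductively, the open moves form its recursion stack, the settled moves are its completed examinations, and the settled states are its terminal or stored states. A descent makes new recursive calls until one returns immediately. A return completes the innermost pending examination. An idle episode makes no step. Once $s_0$ is settled, no new move is tried. This proves the first claim.

**Step 2: Counting episodes.** Until $s_0$ is settled, every return or descent settles exactly one move, so there are at most $C$ of them.

An idle episode replays a refuted move whose score is at least $-\varepsilon/4$. Since $\theta=1-1/M$, scores never exceed $M$. By (7), after $k$ idle replays the score of the move is at most

$$
\theta^kM-\tfrac34\varepsilon M(1-\theta^k).
$$

If $k\ge M\log(8/\varepsilon)$, then $\theta^k\le\varepsilon/8$, and this bound is below $-\varepsilon M/2<-\varepsilon/4$. Each move thus causes at most $K-2$ idle episodes. When $KC\le N$, the state $s_0$ is settled within $(K-1)C$ episodes.

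**Step 3: The stored policy wins.** After one more episode, $s_0$ has been visited while settled. By definition, so has the successor of every settled move. At each such state, (c) and (d) show that the proved move, if there is one, is the unique maximizer of the stored policy $\pi$.

Now let the winning player follow $\pi$ greedily from $s_0$. At a settled state won by this player, either this player moves and chooses a proved move, or the opponent moves and all available moves are refuted. Play therefore uses only settled moves and ends in a win. Since $(K-1)C+1\le KC$, the second claim follows. ∎

## B. Proof of Theorem 5.3

Use Definition A.2 with iterations in place of episodes. Give each move the label $\sigma(e)=Q^*(e)$ if it is settled, and $\sigma(e)=0$ otherwise. Then $\sigma(s)=\max_a\sigma(s,a)$ equals the minimax value at a settled state and $0$ at an unsettled state. Put

$$
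\tau=\alpha+\beta,\qquad \theta=\beta/\tau,\qquad \eta=2\lambda+2\xi/H,\qquad \kappa=q+H\eta.
$$

Condition (4) forces $q<1$, so all values lie in $[-1,1]$.

**Step 1: An invariant on every sample path.** We show by induction over iterations that

$$
|Q(s,a)-\sigma(s,a)|\le q+(H-1-t(s))\eta. \tag{11}
$$

This holds initially. Up to a term independent of $a$, equation (1) gives

$$
\log\pi'(a|s)=\frac1\tau\sum_{j\ge0}\theta^jQ^{(j)}(s,a).
$$

Here $Q^{(0)}$ is the current table, and $Q^{(j)}$ is the table used in the $j$-th most recent iteration that visited $s$.

A label changes at most once, from $0$ to $\pm1$. So if $\sigma(s,a)>\sigma(s,a')$ now, then $\sigma(s,a)\ge\sigma(s,a')$ at all earlier times. Using (11), $\tau(1-\theta)=\alpha$, and (4), we get

$$
\log\frac{\pi'(a|s)}{\pi'(a'|s)}\ge\frac1\tau-\frac{2\kappa}\alpha\ge\log\frac{bH}\xi. \tag{12}
$$

Moves without maximal label thus have total probability at most $\xi/H$. It follows that

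$$
|\hat v_{t+1}-\sigma(S_{t+1})|\le q+(H-2-t)\eta+2\xi/H.
$$

Equation (2) gives $|G_t+\hat v_{t+1}|\le2\lambda$. The new label of $(S_t,A_t)$ is $-\sigma(S_{t+1})$, evaluated at the start of the iteration. Hence every return of this move satisfies the bound in (11), and so does their mean. Moves with terminal successors receive exact values. This proves (11).

**Step 2: Progress.** Suppose that $s_0$ is unsettled. With conditional probability at least $1-\xi$, the first episode of the next iteration uses only moves of maximal label. At unsettled states these moves are unsettled, and the first one that reaches a settled state becomes settled. There are only $E$ moves, so $s_0$ is settled after at most $E/(1-\xi)$ iterations in expectation.

By (12), at a state with a proved move, every maximizer of $\pi'$ is proved. The argument in Step 3 of Appendix A.3 therefore applies after each later iteration. ∎

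## C. Proofs for the Ablation Study

### C.1 Proof of Theorem 6.1

Write $c_t\in[0,1]$ for the rescaled initial value at move number $t$, and let $k=\lfloor(H-1)/2\rfloor$. If $\mu c_{t+2}\ge c_t+\alpha$ held for all $t\le H-3$, then $c_{2k}\ge\alpha\mu^{-k}>1$. So $\mu c_{t+2}<c_t+\alpha$ for some $t\le H-3$.

Build a game whose first $t$ moves are forced and lead to a state $s$ with two moves. Each of these is followed by a forced reply, and then by a separate state with three immediately losing moves. Let $e$ be the move played at $s$ in the first episode. A run of alpha-beta that begins with $e$ examines all three losing moves behind $e$ before the other move at $s$.

If the second episode plays the other move, we are done. Otherwise, both episodes have $\hat u\le c_{t+2}$ at their last nonterminal state, and both give the last move the value $0$. In the notation of (9), $y_1,y_2\le\mu c_{t+2}$. Since the reply is forced, (5) gives

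$$
u(e)=\mu y_1+\lambda y_2<c_t+\alpha.
$$

The third episode therefore plays the other move with probability greater than $1/(1+\exp(2))>1/10$. ∎

### C.2 Proof of Theorem 6.2

Take nonterminal states $s_0,\dots,s_{H-1}$, each with one immediately winning move. For $t\le H-2$, the state $s_t$ also has $b-1$ moves to $s_{t+1}$, all of which lose. The first episode passes through all these states with probability $(1-1/b)^{H-1}\ge1/e$.

Work on the intersection of this event with $\mathcal G$, and let $e_t$ be the move that the first episode plays at $s_t$. Lemma A.3 applies with $\theta=1$.

Suppose that a second move is tried at $s_t$ within $N$ episodes, where $t\le H-2$. Let $n_t$ be the number of idle replays of $e_t$ before then, and let $Z_t$ be its score at the last time it is open. Each play lowers the score by at most $2\varepsilon$. An untried move is admissible only once that score is at most $\varepsilon/4$. Counting also the play that settles $e_t$, we get

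$$
n_t\ge\frac{Z_t}{2\varepsilon}-\frac98.
$$

Since $Z_{H-2}\ge4\varepsilon$, this gives $n_{H-2}\ge1$.

For $t<H-2$, the move $e_t$ can be refuted only after a second move has been tried at $s_{t+1}$. Steps 3–5 of Lemma A.3, with (8) applied to the idle replays of $e_{t+1}$, give $Z_t\ge4\varepsilon+(1-4\varepsilon)n_{t+1}$. Therefore

$$
n_t\ge\frac{1-4\varepsilon}{2\varepsilon}\,n_{t+1}\ge3b\,n_{t+1}.
$$

Hence no second move is tried at $s_0$ in the first $\min\{N,(3b)^{H-2}\}$ episodes. Throughout this time, the winning move at $s_0$ has the same probability as an untried losing move. So $\pi$ does not solve the game. ∎

### C.3 Proof of Theorem 6.3

For $z\in\{0,1\}^k$, build a game with $k$ forks at which the first player moves. Action $a\in\{0,1\}$ at fork $i$ starts a corridor of $\ell$ moves, all forced after the first. Corridor $z_i$ leads to fork $i+1$, or to a win for the first player if $i=k$. The other corridor ends in a loss for that player. This game has $H=k\ell$ and $E=2H$.

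Draw $z$ uniformly, and consider the modified game in which the final win is also a loss. Fix all randomness of the learner, indexed by state and episode. The two games produce the same play up to and including the first episode that passes every fork.

In the modified game, the decision at fork $i$ reads only the records of that fork and its two corridors. It cannot see the ends of the corridors. These records depend only on the episodes that reach the fork and on the decisions made there, because every result is a loss and every action and policy target inside a corridor is forced.

By induction on $i$, the episodes that reach fork $i$, and their actions there, are determined by $z_1,\dots,z_{i-1}$. A given episode therefore passes all forks with probability $2^{-k}$. A union bound over the first $n$ episodes gives probability at most $n2^{-k}$ on average over $z$, and hence for some $z$. ∎
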